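# On the Optimal Error Exponent of Support Vector Machines with Universal Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that the risk of a support vector machine trained on $n$ samples exceeds the Bayes risk by $\varepsilon$. For the 2-norm soft margin classifier, every universal kernel and every distribution we prove a bound $(1-\lambda+o(1))^n$ with an explicit $\lambda$ that does not depend on the kernel. Suppose that the noise level is a positive constant, or is nowhere smaller than $\hat p=0.0212\ldots$. Then this rate is exact for all but countably many $\varepsilon$, and no universally consistent classifier has a better rate on the same distribution. For all other positive noise levels $\lambda$ misses the optimum by at most the factor $1-e^{-2}$. Both constants are best possible, already for Gaussian RBF kernels, whereas nothing is lost for the Laplacian kernel on the line. Finally we determine the worst rate of the 1-norm soft margin classifier for constant noise level and small $\varepsilon$. It is strictly worse than the optimal one.

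**Keywords:** Pattern recognition, support vector machines, universal kernels, large deviations, Bahadur efficiency

## 1. Introduction

Suitably regularized support vector machines (SVM's) with universal kernels learn every classification problem. Much less is known about how reliably they do so. The available bounds on the probability of a bad decision function do not tell whether another kernel, or an entirely different algorithm, would fail less often. In this paper we answer this question on the exponential scale.

Let us first fix the setting. Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and $P$ a Borel probability measure on $X\times Y$ with marginal $P_X$. We write $y^*:X\to Y$ for a Bayes decision rule, $\mathcal R_P$ for its risk and $p(x):=P(y\ne y^*(x)\,|\,x)$ for the *noise level*. The essential infimum and supremum of $p$ are $q^*$ and $p^*$. For a measurable $f:X\to\mathbb R$ let $\mathcal R_P(f)$ be the probability that $\operatorname{sign}f(x)\ne y$. With $a:=1-2p$ and $E(f):=\{\operatorname{sign}f\ne y^*\}$ we have

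$$\mathcal R_P(f)-\mathcal R_P=\int_{E(f)}a\,dP_X .$$

A classifier assigns a function $f_T$ to each training set $T\in(X\times Y)^n$. We are interested in

$$\mathcal P_n(\varepsilon):=\Pr{}^*\big(\{T:\mathcal R_P(f_T)\ge\mathcal R_P+\varepsilon\}\big),\qquad 0<\varepsilon\le1-2\mathcal R_P,$$

where $\Pr^*$ is the outer measure of $P^n$. Larger excess risks cannot occur. The classifier is *universally consistent* if $\mathcal P_n(\varepsilon)\to0$ for all $P$ and $\varepsilon$.

Our starting point is the main theorem of Steinwart (2001, Thm. 12). It concerns the 2-norm soft margin classifier with parameter $c/n$ and distributions with $q^*,p^*\in(0,1/2)$. For large $c$ and small $\delta$, the excess risk is at most $\varepsilon$ plus a term proportional to $(p^*-q^*)/(1-2q^*)$, except with probability $3Me^{-2(\delta/M)^2n}$. Here $M$ is a covering number that grows with $c$.

The additional term was removed for the soft margin classifiers by Steinwart (2002, 2005) and Zhang (2004). Much sharper tail bounds follow from oracle inequalities (cf. Chen et al., 2004; Steinwart & Scovel, 2007; Blanchard et al., 2008; Steinwart & Christmann, 2008, Ch. 7 and 8; Schölpple et al., 2026). These pass through the excess risk of a surrogate loss and do not identify the exponential rate of $\mathcal P_n(\varepsilon)$. Under additional assumptions on $P$ even the expected excess risk decays exponentially (cf. Cabannes & Vigogna, 2023). Closest to our question are Kerkyacharian et al. (2014), who study minimax exponential bounds up to constants in the exponent, and Hendel & Feder (2024), who study error exponents of empirical risk minimization over VC classes. We know of no earlier work that determines the exact rate for an SVM with a universal kernel.

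The decisive quantity is

$$\kappa(\varepsilon):=\inf\Big\{\int_A\big(\sqrt{1-p}-\sqrt p\,\big)^2dP_X\ :\ \int_A(1-2p)\,dP_X\ge\varepsilon\Big\}.\tag{1}$$

For this summary assume that $P_X$ has no atoms, $p>0$ and $\varepsilon<1-2\mathcal R_P$. A classical change of measure shows that every universally consistent classifier satisfies $\liminf\mathcal P_n(\varepsilon)^{1/n}\ge1-\kappa(\varepsilon)$ (cf. Prop. 1). Our main result is a finite sample bound for the 2-norm soft margin classifier which holds for all distributions, and simultaneously for a whole interval of regularization parameters (cf. Thm. 7). It yields

$$\lim_{n\to\infty}\mathcal P_n(\varepsilon)^{1/n}=1-\kappa(\varepsilon)$$

for every universal kernel, provided that the noise level is constant or $q^*\ge\hat p=0.0212\ldots$ (cf. Cor. 9). No smoothness or margin condition is needed. For constant noise level, the case in which Steinwart (2001) obtained consistency, the limit is

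$$1-\varepsilon\,\frac{\sqrt{1-p}-\sqrt p}{\sqrt{1-p}+\sqrt p}.$$

The threshold $\hat p$ is not an artefact of the proof. Below it Gaussian RBF kernels can miss the optimal rate (cf. Thm. 10), while the Laplacian kernel on the line never does (cf. Thm. 11). The 1-norm soft margin classifier can miss it for every constant noise level in $(0,1/2)$ (cf. Thm. 13).

Section 2 contains notation and the lower bound. Section 3 develops the properties of kernels that we need. The two soft margin classifiers are treated in Sections 4 and 5.

## 2. Preliminaries

Let $k$ be a continuous kernel on $X$ with feature map $\Phi:X\to H$, and let $d_k(x,x'):=\|\Phi(x)-\Phi(x')\|$. The functions $\langle w,\Phi(.)\rangle$ are said to be *induced* by $k$, and $k$ is *universal* if they are dense in $C(X)$. For $l\in\{1,2\}$ let $\ell_l(r):=(1-r)_+^l$. The *$l$-norm soft margin classifier* ($l$-SMC) with parameter $c_n$ returns $f_T^{l,k,c_n}:=\langle w,\Phi(.)\rangle+b$, where $(w,b)\in H\times\mathbb R$ is any minimizer of

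$$\|w\|^2+c_n\sum_{i=1}^n\ell_l\big(y_i(\langle w,\Phi(x_i)\rangle+b)\big).\tag{2}$$

The choice of $\Phi$ is irrelevant (cf. Steinwart, 2001, Lem. 2). Comparison with $(0,0)$ shows that $\|w\|^2\le nc_n$ and that the mean loss on $T$ is at most $1$. We write $[s]:=\max\{-1,\min\{1,s\}\}$.

For a number $a\in[0,1]$ let $\theta(a):=\operatorname{artanh}a\in[0,\infty]$, and let $\mathbb E_a$ be the expectation over a sign $y$ with mean $a$. For $v\ge0$ we define

$$W(a,v):=1-\mathbb E_ae^{-vy}=1-\cosh v+a\sinh v .$$

If $a<1$, this equals $1-\cosh(\theta(a)-v)/\cosh\theta(a)$. From these formulas we see that

$$W(a,v)\text{ increases in }v\le\theta(a),\qquad W(a,v)/a\text{ increases in }a.\tag{3}$$

The function $\theta(a)/a$ increases from $1$ to $\infty$. Let $\hat a=0.9575\ldots$ be the point where it equals $2$, and $\hat p:=(1-\hat a)/2$. We put

$$\omega(a):=1-\sqrt{1-a^2},\qquad\omega_2(a):=W\big(a,\min\{\theta(a),2a\}\big).$$

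The first integrand in (1) is $\omega(a)$. Replacing it by $\omega_2(a)$ defines $\kappa_2(\varepsilon)$.

We have $\omega_2=\omega$ on $[0,\hat a]$ and $\omega_2<\omega$ on $(\hat a,1]$. By (3), $\omega_2(a)/a$ is increasing. For $p\le\hat p$ and $a=1-2p$ we also have $1-\omega_2(a)\le e^{4p-2}+e^2p\le e^{-2}+9p$ and $1-\omega(a)=2\sqrt{p(1-p)}\ge12p$. Hence $\omega_2\ge(1-e^{-2})\omega$ on $[0,1]$. Together with $\omega(a)\ge a^2/2$ this gives

$$\kappa(\varepsilon)\ \ge\ \kappa_2(\varepsilon)\ \ge\ (1-e^{-2})\,\kappa(\varepsilon)\ \ge\ (1-e^{-2})\,\varepsilon^2/2 .\tag{4}$$

Let $\mathrm{KL}(Q\|P)$ denote the Kullback-Leibler divergence. The law of large numbers, applied to $\ln(dQ/dP)$, shows for measurable sets $\mathcal T_n$ that

$$Q^n(\mathcal T_n)\to1\quad\Longrightarrow\quad\liminf_{n\to\infty}P^n(\mathcal T_n)^{1/n}\ge e^{-\mathrm{KL}(Q\|P)}.\tag{5}$$

The following benchmark is the argument of Bahadur (1960), applied to classification.

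**Proposition 1** *Let $A\subset\{p>0\}$ be measurable with $\int_Aa\,dP_X>\varepsilon$. Then every universally consistent classifier satisfies*

$$\liminf_{n\to\infty}\mathcal P_n(\varepsilon)^{1/n}\ge1-\int_A\omega(a)\,dP_X .$$

**Proof** Denote the right-hand side by $Z$, write $\theta=\theta(a(x))$, and fix $\gamma\in(0,1)$. Define $Q$ by $Z\,dQ/dP:=(1-\gamma yy^*)e^{-\theta yy^*}$ for $x\in A$ and $Z\,dQ/dP:=1$ otherwise. On $A$ we have $P(y|x)=e^{\theta yy^*}/(2\cosh\theta)$ and $1/\cosh\theta=1-\omega(a)$. Thus $Q$ is a probability measure, and

$$\mathrm{KL}(Q\|P)\le-\ln Z+\frac1Z\int_A\frac{\gamma+\gamma\theta}{\cosh\theta}\,dP_X\le-\ln Z+\frac{2\gamma}Z .$$

On $A$ the marginals of $P$ and $Q$ are equivalent, and $Q$ gives the label $-y^*$ the probability $(1+\gamma)/2$. Consistency for $Q$ therefore forces $P_X(A\setminus E(f_T))\to0$ in $Q^n$-probability. So (5) applies to any measurable supersets of the events defining $\mathcal P_n(\varepsilon)$. Now let $\gamma\to0$. ■

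## 3. Kernels

We first prove a Chernoff bound that is uniform over all possible solutions of (2) and loses nothing in the exponential rate. The size of the function class is measured as follows.

**Definition 2** *For $c>0$ let*

$$D_k(c):=\inf_V\Big(1+\dim V+c\,\sup_{x\in X}\operatorname{dist}(\Phi(x),V)^2\Big),$$

*where $V$ runs through the finite dimensional subspaces of $H$. A positive sequence $(c_n)$ is* admissible *if $nc_n\to\infty$ and $D_k(nc_n)=o(n)$.*

Spanning $V$ by the image of an $r$-net gives $D_k(c)\le1+\mathcal N((X,d_k),r)+cr^2$, where $\mathcal N$ denotes the covering number. Hence $D_k(c)=o(c)$, and every bounded sequence with $nc_n\to\infty$ is admissible. If the covering numbers are $\mathcal O(r^{-\alpha})$, then $D_k(c)=\mathcal O(c^{\alpha/(\alpha+2)})$. Thus the sequences of Steinwart (2001, Thm. 15) are admissible, too.

As is customary (cf. Chen et al., 2004), we work with the clipped functions

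$$\mathcal G_c:=\big\{[\langle w,\Phi(.)\rangle+b]:\|w\|^2\le c,\ b\in\mathbb R\big\}.$$

This is a compact subset of $C(X)$, so the events in Proposition 4 and its proof are closed.

**Lemma 3** *For each $r>0$ there is a $C_r$ such that, for all $c>0$ and all finitely supported probability measures $\mu$, the set $\mathcal G_c$ has an $r$-net in $L_1(\mu)$ consisting of at most $e^{C_rD_k(c)}$ functions with values in $[-1,1]$.*

**Proof** Fix $V$ and let $\sigma:=\sup_x\operatorname{dist}(\Phi(x),V)$. The operator $V^\perp\to L_2(\mu)$, $w\mapsto\langle w,\Phi(.)\rangle$, has Hilbert-Schmidt norm at most $\sigma$. So at most $4c\sigma^2/r^2$ of its singular values exceed $r/(2\sqrt c)$. Consequently all $\langle w,\Phi(.)\rangle+b$ with $\|w\|^2\le c$ lie within $r/2$ of a linear space of dimension $m\le1+\dim V+4c\sigma^2/r^2$.

The clipped elements of this space form a VC-subgraph class of index at most $m+2$. Such a class has an $r/2$-net of size $e^{C'_rm}$, where $C_r'$ depends only on $r$ (cf. van der Vaart & Wellner, 1996, Thm. 2.6.7, Lem. 2.6.15 and 2.6.18). Since clipping is 1-Lipschitz, the claim follows. ■

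**Proposition 4** *Let $k$ be universal, $B,\delta>0$, $h:Y\times[-1,1]\times[-B,B]\to\mathbb R$ Lipschitz continuous and $\phi_0:X\to[-B,B]$ measurable. Then there are $\gamma,C>0$ and an induced function $\phi=\langle w_0,\Phi(.)\rangle$ with $\|\phi\|_\infty\le B$ such that the following holds for all $c>0$, $\rho\ge0$ and $n\ge1$. The probability that some $g\in\mathcal G_c$ satisfies both*

$$\frac1n\sum_{i=1}^nh\big(y_i,g(x_i),\phi(x_i)\big)\ge-\gamma\qquad\text{and}\qquad\int e^{h(y,g(x),\phi_0(x))}\,dP\le\rho\tag{6}$$

*is at most $e^{CD_k(c)}(\rho+\delta)^n$.*

**Proof** We use a long ghost sample, an idea of Devroye (1982). We may assume $\rho\le1$. Choose $\gamma\in(0,1/2]$ with $e^{2\gamma}(\rho+4\gamma)\le\rho+\delta$ for all $\rho\le1$. Let $K\ge1$ be an upper bound for $e^h$ and a Lipschitz constant of $h$ and $e^h$. By Lusin's theorem and universality there is an induced $\phi$ with $\|\phi\|_\infty\le B$ and $\|\phi-\phi_0\|_{L_1(P_X)}\le\gamma/K$. Put $h_g(x,y):=h(y,g(x),\phi(x))$ and $L:=\lceil K/\gamma\rceil$. Extend $T$ by independent samples to a sequence $S$ of length $Ln$.

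Suppose that $T$ and $g$ satisfy (6). Then $\int e^{h_g}dP\le\rho+\gamma$. By Markov's inequality, the mean of $e^{h_g}$ over the new samples is at most $\rho+2\gamma$ with probability at least $\gamma/2$. In that case its mean over $S$ is at most $\rho+3\gamma$.

Take the net of Lemma 3 for the empirical marginal of $S$ and $r:=\gamma/(KL)$. The element $g'$ closest to $g$ then satisfies

$$\frac1{Ln}\sum_Se^{h_{g'}}\le\rho+4\gamma\qquad\text{and}\qquad\frac1n\sum_Th_{g'}\ge-2\gamma .$$

Now permute $S$ at random. This affects neither the net nor the first inequality, and $T$ becomes a sample drawn from $S$ without replacement. The exponential moment of a sum under such sampling is at most that under sampling with replacement (cf. Hoeffding, 1963, Thm. 4). So for each $g'$ obeying the first inequality, the second has probability at most $e^{2\gamma n}(\rho+4\gamma)^n$.

Altogether the probability in question is at most $(2/\gamma)e^{C_rD_k(c)}(\rho+\delta)^n$. Since $D_k(c)\ge1$, the factor $2/\gamma$ can be absorbed. ■

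Our negative results rest on a rigidity property of Gaussian RBF kernels $\exp(-\sigma^2\|x-x'\|_2^2)$. On suitable Cantor sets they tie together the behaviour of a solution in distant regions. The behaviour to be enforced is described by a finite object. Let $\ell$ be $\ell_1$ or $\ell_2$.

**Definition 5** *A* pattern *consists of finite sets $\mathcal I,\mathcal M$, numbers $a_i\in[0,1)$, real numbers $G_{im}$ that are distinct for each fixed $i$, and strictly positive probability vectors $\nu,q$ on $\mathcal I\times\mathcal M\times Y$ with $\nu(i,m,y)=\nu(i,m)(1+a_iy)/2$. Let $L_{im}(r):=\sum_yq(i,m,y)\ell(yr)$. The pattern is* balanced *if there are subgradients $\rho_{im}$ of $L_{im}$ at $G_{im}$ such that*

$$\sum_m\rho_{im}=0\ \text{ for all }i,\qquad\sum_{i,m}\rho_{im}G_{im}=0,\tag{7}$$

*and, for each $i$, at least two of the functions $\Gamma_{im}(r):=L_{im}(G_{im}+r)-L_{im}(G_{im})-\rho_{im}r$ vanish only at $0$.*

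**Proposition 6** *Let $k$ be a Gaussian RBF kernel on a compact $X\subset\mathbb R^d$ that contains a line segment, and let $nc_n\to\infty$. For every balanced pattern there is a distribution $P$ with atomless marginal such that $a$ has the law $\sum_i\nu(i)\delta_{a_i}$ and the soft margin classifier with loss $\ell$ satisfies*

$$\limsup_{n\to\infty}\mathcal P_n(\varepsilon)^{1/n}\ge e^{-\mathrm{KL}(q\|\nu)}\qquad\text{for all }\varepsilon<\varepsilon_0:=\sum_{G_{im}<0}\nu(i,m)\,a_i .$$

**Proof** After restricting and rescaling, $X$ is an interval of length at most $1$ and $k(x,x')=e^{-(x-x')^2/2}$. Wherever we place the origin, $\Phi(x)=e^{-x^2/2}(x^r/\sqrt{r!})_{r\ge0}$ is a feature map. Thus $\langle w,\Phi(x)\rangle=e^{-x^2/2}F_w(x)$ with an entire function $F_w$ satisfying

$$|F_w(z)|\le\|w\|e^{|z|^2/2},\qquad\|w\|^2=\frac1\pi\int_{\mathbb C}|F_w(z)|^2e^{-|z|^2}\,d^2z\tag{8}$$

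(cf. Steinwart & Christmann, 2008, Sec. 4.4). Moreover, $\langle w,\Phi(.)\rangle$ is $\|w\|$-Lipschitz, since $d_k(x,x')\le|x-x'|$.

*The distribution.* Fix $m^0\in\mathcal M$ and let $\Delta_{im}:=G_{im}-G_{im^0}$. We start with distinct interior points $x_i$, $i\in\mathcal I$. At step $j\ge1$ we have $N=|\mathcal I||\mathcal M|^{j-1}$ distinct points $x_u$, indexed by the words $u=(i,m_1,\dots,m_{j-1})$. Below, $i$ always denotes the first letter of $u$. We move the origin to the mean of these points, choose a large integer $n_j$, and put

$$\Pi(z):=\prod_u(z-x_u),\qquad\chi(x):=e^{-x^2/2}\Pi(x),\qquad c:=n_jc_{n_j},\qquad\eta:=\big(N^{1/4}N!/c\big)^{1/2}.$$

The next points are $x_{um}:=x_u+\eta\Delta_{im}/\chi'(x_u)$.

Since $\eta\to0$ as $n_j\to\infty$, we can let $(n_j)$ grow so fast that two things hold. First, the limits along infinite words define a continuous injection $\mathcal I\times\mathcal M^{\mathbb N}\to X$. Second, at each step $j$ the image $X_{um}$ of the words beginning with $um$ lies within $1/(j\sqrt c)$ of $x_{um}$. We impose further lower bounds on $n_j$ below, all of which depend only on the earlier steps.

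To define $P$, draw $i$ from $\nu$, then draw $y,m_1,m_2,\dots$ independently from $\nu(y|i)$ and $\nu(m|i)$, and let $x$ be the image of $(i,m_1,m_2,\dots)$. Then $P_X$ has no atoms, $a$ has the required law, and we may take $y^*=1$.

*The training sets.* Let $\nu(u|i):=\prod_{r<j}\nu(m_r|i)$ and $Q(u,m,y):=\nu(u|i)\,q(i,m,y)$. Let $\mathcal T_j$ consist of the training sets of length $n_j$ in the support of $P$ in which every $X_{um}\times\{y\}$ has relative frequency within a factor $1\pm1/(j+1)$ of $Q(u,m,y)$. The probability of $\mathcal T_j$ is multinomial and does not depend on the positions of the points. By (5), for large $n_j$,

$$P^{n_j}(\mathcal T_j)\ge\exp\big(-n_j(\mathrm{KL}(q\|\nu)+1/j)\big).$$

It remains to show that the solution $f=\langle w,\Phi(.)\rangle+b$ for $T\in\mathcal T_j$ has excess risk at least $\varepsilon_0-o(1)$. Here $o(1)$ refers to $j\to\infty$ and is uniform in $T$. For an array $\xi$ we write $\mathcal E(\xi):=\sum Q(u,m,y)\,\ell(y\xi_{um})$.

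*A competitor.* As $\sum_ux_u=0$ and $|x_u|\le1$, the inequality of the arithmetic and geometric means gives $|\Pi(z)|^2\le(|z|^2+1)^N$. By (8), $\chi$ is induced by a vector of squared norm at most $\int_0^\infty(r+1)^Ne^{-r}dr\le eN!$.

Fix an induced $g_0$ with $g_0(x_u)=G_{im^0}$ for all $u$, and let $g:=g_0+\chi/\eta$. We have $\chi(x_{um})/\eta\to\Delta_{im}$ as $\eta\to0$. So for large $n_j$ the function $g$ is induced by a vector of squared norm at most $3N^{-1/4}c$, and $g=G_{im}+o(1)$ on $X_{um}$. Comparing in (2), we find that the mean loss of $f$ on $T$ is at most $\mathcal E(G)+o(1)$.

*Rigidity.* Since $\|w\|^2\le c$, we have $|f-f(x_{um})|\le1/j$ on $X_{um}$. The mean loss is at most $1$, and each label $y$ occurs in $X_{um}$ with frequency at least $Q(u,m,y)/2$. Hence the values $f(x_{um})$, which include the values $f(x_u)$, are bounded independently of $n_j$. In particular $|b|\le2\sqrt c$ for large $n_j$. Therefore $F(z):=F_w(z)+be^{z^2/2}$ satisfies $|F(z)|\le3\sqrt c\,e^{|z|^2/2}$.

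Let $\Lambda$ be the polynomial of degree less than $N$ that interpolates $F$ at the $x_u$. For $N\ge4$ and $|x|\le1$, Hermite's remainder formula reads

$$f(x)=e^{-x^2/2}\Lambda(x)+\chi(x)V(x),\qquad V(x):=\frac1{2\pi\mathrm i}\oint_{|z|=\sqrt N}\frac{F(z)\,dz}{\Pi(z)(z-x)} .$$

We have $\ln|1-\zeta|\ge-\operatorname{Re}\zeta-|\zeta|^2$ for $|\zeta|\le1/2$. Together with $\sum_ux_u=0$ this gives $|\Pi(z)|\ge N^{N/2}/e$ on the circle. By Stirling's formula, $\eta|F/\Pi|=\mathcal O(N^{3/8})$ there. Hence, with absolute constants,

$$\eta|V(0)|=\mathcal O(N^{3/8}),\qquad\eta|V(x)-V(0)|=\mathcal O(N^{-1/8}).$$

The polynomial $\Lambda$ lies in a bounded set that does not depend on $n_j$. So for large $n_j$ the value of $e^{-x^2/2}\Lambda(x)$ at $x_{um}$ is within $1/j$ of $f(x_u)$, and $|\chi(x_{um})/\eta-\Delta_{im}|\le1/N$. It follows that $f(x_{um})=f(x_u)+\eta V(0)\Delta_{im}+o(1)$. In other words, there are numbers $\alpha_u$ and a single number $\beta$ such that

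$$f=\xi_{um}+o(1)\ \text{ on }X_{um},\qquad\xi_{um}:=G_{im}+\alpha_u+\beta G_{im}.$$

*Conclusion.* We have $|\ell(r)-\ell(r')|\le(2+\ell(r))|r-r'|$ for $|r-r'|\le1$. Our bound on the mean loss of $f$ thus gives $\mathcal E(\xi)\le\mathcal E(G)+o(1)$. By (7) this means

$$\sum_u\nu(u|i)\sum_m\Gamma_{im}(\alpha_u+\beta G_{im})=\mathcal E(\xi)-\mathcal E(G)\le o(1).$$

For each $i$ the inner sum is a fixed nonnegative convex function of $(\alpha_u,\beta)$ that vanishes only at the origin. It is therefore bounded away from zero outside each neighbourhood of the origin. Hence $f<0$ on the sets $X_{um}$ with $G_{im}<0$, up to a set of $P_X$-measure $o(1)$. ■

## 4. The 2-norm soft margin classifier

We can now state the main result.

**Theorem 7** *Let $k$ be a universal kernel on a compact metric space $X$, let $P$ be any Borel probability measure on $X\times Y$, and let $0<\varepsilon\le1-2\mathcal R_P$. Let $\lambda$ be one of the following numbers:*

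*(i) $\lambda:=\kappa_2(\varepsilon)$;*

*(ii) $\lambda:=\varepsilon\,\omega(a_0)/a_0$, provided that $a\ge a_0>0$ almost everywhere.*

*Then for every $\delta>0$ there are $c^*,C>0$ such that for all $\bar c\ge c^*$ and $n\ge1$*

$$\Pr{}^*\Big(\Big\{T:\mathcal R_P(f_T^{2,k,c/n})\ge\mathcal R_P+\varepsilon\ \text{ for some }c\in[c^*,\bar c]\Big\}\Big)\le e^{CD_k(\bar c)}\,(1-\lambda+\delta)^n.\tag{9}$$

For $\delta\le1$, the covering number $M=\mathcal N((X,d_k),\delta/\sqrt{\bar c})$ of Steinwart (2001, Thm. 12) satisfies $D_k(\bar c)\le M+2$. It now affects only the prefactor and no longer the rate.

Before giving the proof we describe its idea. We do not compare values of the objective function. Instead we apply Chernoff's bound to a first order condition, as is done for location estimates (cf. Sievers, 1978). For every $t\ge1$ and every fixed induced $\phi$, this condition says roughly that the mean of $(y-f)(tf-\phi)$ over $T$ is nonnegative. Consider a point with $y^*=1$, $f=s$ and $\phi=v$. Its contribution to the exponential moment is

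$$\psi_{a,t,v}(s):=\mathbb E_a\exp\big((y-s)(ts-v)\big).$$

The choice $v=\theta(a)$ gives $\psi(0)=1-\omega(a)$, which matches Proposition 1. The choice $v=ta$ keeps $\psi$ below $1$ at correctly classified points. For constant noise level a suitable $t$ makes the two choices agree. In general we use the first on the set that is optimal in (1) and the second elsewhere. This requires $\ln\psi$ to be concave, which is guaranteed for $t\le2$ and explains the threshold $\hat p$.

**Proof of Theorem 7** Let $f=\langle w,\Phi(.)\rangle+b$ be the solution for the parameter $c/n$. The derivative of (2) in any direction $(u,\beta)\in H\times\mathbb R$ vanishes, that is,

$$\frac1n\sum_{i=1}^n\big(1-y_if(x_i)\big)_+\,y_i\big(\langle u,\Phi(x_i)\rangle+\beta\big)=\frac{\langle w,u\rangle}c .\tag{10}$$

Fix $t\ge1$ and a measurable $v:X\to[0,2t]$. We apply Proposition 4 with $h(y,s,v):=(y-s)(ts-v)$, $B:=2t$ and $\phi_0:=y^*v$, and obtain $\gamma$, $C$, $w_0$ and $\phi$.

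For $(u,\beta):=(tw-w_0,tb)$ the right-hand side of (10) is at least $-\|w_0\|/\sqrt c$. This is at least $-\gamma$ for all $c\ge c^*$ if $c^*$ is large. The summands on the left are $(1-r)_+(tr-y_i\phi(x_i))$ with $r=y_if(x_i)$. This function of $r$ increases on $(-\infty,-1]$ and vanishes on $[1,\infty)$. So clipping $f$ does not decrease the sum, and $g:=[f]\in\mathcal G_{\bar c}$ satisfies the first condition in (6). The integral in the second condition is

$$\Psi(f):=\int_X\psi_{a,t,v}\big(y^*[f]\big)\,dP_X .$$

Hence for all $\rho\ge0$

$$\Pr{}^*\big(\{T:\Psi(f_T^{2,k,c/n})\le\rho\text{ for some }c\in[c^*,\bar c]\}\big)\le e^{CD_k(\bar c)}(\rho+\delta)^n.\tag{11}$$

It remains to choose $t$ and $v$ so that $\Psi(f)$ is small whenever $f$ has excess risk at least $\varepsilon$. We use Lemma 8 below and the fact that $y^*f\le0$ on $E:=E(f)$. If $0<a_0\le a$ and $ta_0\le\theta(a_0)$, then $ta\le\theta(a)$, and Lemma 8(a) together with (3) yields

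$$\psi_{a,t,ta}(y^*[f])\le1-\frac{W(a_0,ta_0)}{a_0}\,a\,\mathbf 1_E .\tag{12}$$

In case (ii) we may assume $a_0<1$, since $\lambda$ is continuous in $a_0$. With $t:=\theta(a_0)/a_0$ and $v:=ta$, inequality (12) gives $\Psi(f)\le1-\lambda$. Thus (11) proves this case.

In case (i) let $F$ be the finite set of points of $P_X$-mass greater than $\delta$, and $X':=X\setminus F$. Fix $J\subset F$ and consider those $f$ with excess risk at least $\varepsilon$ for which $E\cap F=J$. We may assume that such functions exist. We shall find $t$ and $v$, depending on $J$ but not on $f$, with

$$\Psi(f)\le1-\kappa_2(\varepsilon)+\delta .\tag{13}$$

Summing (11) over the finitely many $J$ then gives (9) with $2\delta$ in place of $\delta$, which suffices.

Let $\varepsilon_J:=\varepsilon-\int_Ja\,dP_X$, so that $\int_{E\cap X'}a\,dP_X\ge\varepsilon_J$. If $\varepsilon_J\le0$, take $t:=2$, and let $v:=\min\{\theta(a),2a\}$ on $J$ and $v:=2a$ elsewhere. Parts (a) and (b) of Lemma 8 give $\Psi(f)\le1-\int_J\omega_2(a)\,dP_X\le1-\kappa_2(\varepsilon)$.

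If $\varepsilon_J>0$, let $a_0\in(0,1]$ be the smallest number with $\int_{X'\cap\{a\le a_0\}}a\,dP_X\ge\varepsilon_J$. We define

$$A_0:=X'\cap\{a<a_0\},\qquad t:=\min\{\theta(a_0)/a_0,\,2\},\qquad\tau:=\frac{\omega_2(a_0)}{a_0}=\frac{W(a_0,ta_0)}{a_0}.$$

Let $v:=\min\{\theta(a),2a\}$ on $J\cup A_0$ and $v:=ta$ elsewhere. We claim that

$$\psi_{a,t,v}(y^*[f])\le\begin{cases}1&\text{on }F\setminus J,\\1-\tau a\mathbf 1_E&\text{on }X'\setminus A_0,\\1-\omega_2(a)&\text{on }J\cup(A_0\cap E),\\1-\omega_2(a)+\tau a&\text{on }A_0\setminus E.\end{cases}$$

The first three lines are Lemma 8(a), inequality (12) and Lemma 8(b). For the last line recall that $\omega_2(a)/a$ is increasing. If $a\le\hat a$, we apply Lemma 8(c) with $a_1:=\min\{a_0,\hat a\}$ and use $\omega(a_1)/a_1\le\tau$. If $a>\hat a$, then $t=2$ and $v=ta$, so Lemma 8(a) gives $\psi\le1\le1-\omega_2(a)+\tau a$.

With $\varepsilon':=\varepsilon_J-\int_{A_0}a\,dP_X$, integration yields

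$$\Psi(f)\le1-\int_{J\cup A_0}\omega_2(a)\,dP_X-\tau\varepsilon' .$$

By the choice of $a_0$ we have $0\le\varepsilon'\le a_0P_X(X'\cap\{a=a_0\})$. All atoms in $X'$ have mass at most $\delta$. So there is a set $A_1\subset X'\cap\{a=a_0\}$ with $\varepsilon'/a_0\le P_X(A_1)\le\varepsilon'/a_0+\delta$. The set $J\cup A_0\cup A_1$ satisfies the constraint in the definition of $\kappa_2(\varepsilon)$, and $\int_{A_1}\omega_2(a)\,dP_X\le\tau\varepsilon'+\delta$. This proves (13). ■

We still owe the pointwise estimates. Part (a) is closely related to an inequality of Kearns & Saul (1998).

**Lemma 8** *Let $a\in[0,1]$ and $t\ge1$, and consider $\psi_{a,t,v}$ on $\mathbb R$.*

*(a) Suppose that $t\le2$, or that $0<ta\le\theta(a)$. Then $\psi_{a,t,ta}\le1$, and $\psi_{a,t,ta}(s)\le1-W(a,ta)$ for $s\le0$.*

*(b) If $t\le2$ and $0\le v\le\theta(a)$, then $\psi_{a,t,v}(s)\le1-W(a,v)$ for $s\le0$.*

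*(c) If $0<a_1\le\hat a$, $t=\theta(a_1)/a_1$ and $a\le a_1$, then $\psi_{a,t,\theta(a)}\le1-\omega(a)+a\,\omega(a_1)/a_1$.*

**Proof** Write $\theta=\theta(a)$ and let $\tanh\infty:=1$. We have $\psi_{a,t,v}(0)=1-W(a,v)$ and

$$(\ln\psi_{a,t,v})'(s)=t\tanh(\theta+ts-v)-2ts+v .\tag{14}$$

For $t\le2$ this is decreasing in $s$. Under the assumptions of (b) it is nonnegative at $s=0$, which proves (b).

For (a) note that $\psi_{a,t,ta}(a)=1$. So it suffices to show that (14) with $v=ta$ is nonnegative for $s\le a$ and nonpositive for $s\ge a$. If $t\le2$ or $a=1$, this holds because (14) decreases and vanishes at $a$.

Otherwise let $t':=\theta/a\ge t$. The function $\tanh(t's)$ is odd, concave on $[0,\infty)$, and has the fixed point $a$. For $s\ge a$ we get

$$\tanh(\theta+t(s-a))\le\tanh(t's)\le s\le2s-a .$$

For $s\le a$ we have $\tanh(\theta+t(s-a))\ge\tanh(t's)$. The latter is at least $s$ on $(-\infty,-a]\cup[0,a]$ and at least $-a$ on $[-a,0]$. In both cases it is at least $2s-a$, which proves (a).

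For (c) let $\tau:=\omega(a_1)/a_1$ and note that $t\le2$. After multiplication by $\cosh\theta$ the claim reads $\cosh(ts)e^{\theta s-ts^2}\le1+\tau\sinh\theta$. Substituting $s=r+\theta/(2t)$, we have to show

$$\ln\cosh\Big(tr+\frac\theta2\Big)-tr^2+\frac{\theta^2}{4t}-\ln(1+\tau\sinh\theta)\le0$$

for all $r\in\mathbb R$ and $\theta\in[0,\theta(a_1)]$. At both endpoints of this interval $\theta=ta$, so the inequality holds there by (a). For fixed $r$, the second derivative of the left-hand side with respect to $\theta$ is at least

$$\frac1{2t}-\frac{\tau\sinh\theta-\tau^2}{(1+\tau\sinh\theta)^2}\ge\frac14-\frac14=0 .$$

By convexity the inequality holds on the whole interval. ■

Combining Theorem 7 with Proposition 1 we obtain the exact rate.

**Corollary 9** *Let $k$ be universal and $(c_n)$ admissible. Then the 2-SMC satisfies $\limsup\mathcal P_n(\varepsilon)^{1/n}\le1-\kappa_2(\varepsilon)$ for all $P$ and $\varepsilon$. Suppose in addition that one of the following holds:*

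*(a) $q^*\ge\hat p$ or $q^*=p^*>0$, and $\kappa$ is right continuous at $\varepsilon<1-2\mathcal R_P$;*

*(b) $P_X$ has no atoms and $\varepsilon<\int_{\{p\ge\hat p\}}a\,dP_X$.*

*Then the 2-SMC satisfies*

$$\lim_{n\to\infty}\mathcal P_n(\varepsilon)^{1/n}=1-\kappa(\varepsilon),$$

*and every universally consistent classifier satisfies $\liminf\mathcal P_n(\varepsilon)^{1/n}\ge1-\kappa(\varepsilon)$.*

Since $\kappa$ is monotone, right continuity fails for at most countably many $\varepsilon$. It never fails for atomless $P_X$, because the sets in (1) can then be enlarged by arbitrarily small amounts.

**Proof** The first assertion is Theorem 7(i) with $\bar c:=nc_n$. By (4) the 2-SMC is universally consistent, so Proposition 1 applies to it as well.

In case (a), Proposition 1 and right continuity give the lower bound. If $q^*\ge\hat p$, the upper bound holds because $\kappa_2=\kappa$. If the noise level is constant, every excess risk that is at least $\varepsilon$ is at least $a\kappa(\varepsilon)/\omega(a)$. We then use Theorem 7(ii) with this number in place of $\varepsilon$.

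In case (b) there are $a_0\in(0,\hat a]$ and a set $A$ with $\{a<a_0\}\subset A\subset\{a\le a_0\}$ and $\int_Aa\,dP_X=\varepsilon$. Since $\omega_2(a)/a$ is increasing, $A$ attains the infimum defining $\kappa_2(\varepsilon)$. As $\omega_2=\omega$ on $A$, we get $\kappa_2(\varepsilon)=\int_A\omega(a)\,dP_X=\kappa(\varepsilon)$. For the lower bound apply Proposition 1 to slight enlargements of $A$ within $\{p\ge\hat p\}$. ■

Because (9) is uniform in $c$, the corollary remains true if the parameter is selected between two admissible sequences by any data dependent rule, for instance by cross-validation.

Next we show that $\kappa_2$ cannot be replaced by $\kappa$ in Theorem 7.

**Theorem 10** *Let $k$ be a Gaussian RBF kernel on a compact $X\subset\mathbb R^d$ that contains a line segment. Let $nc_n\to\infty$, $0<p_0<\hat p$ and $\delta>0$. Then there are an $\varepsilon>0$ and a distribution with atomless marginal, whose noise level takes only the values $p_0$ and $1/2$, such that the 2-SMC satisfies*

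$$\limsup_{n\to\infty}\mathcal P_n(\varepsilon)^{1/n}\ge1-(1+\delta)\,\kappa_2(\varepsilon).$$

For these distributions $\kappa_2(\varepsilon)/\kappa(\varepsilon)=\omega_2(1-2p_0)/\omega(1-2p_0)$. This ratio is less than $1$ and tends to $1-e^{-2}$ as $p_0\to0$. Hence neither the threshold $\hat p$ nor the factor $1-e^{-2}$ can be improved.

**Proof** Let $a:=1-2p_0$ and $r:=\mathbb E_a(ye^{-2ay})=a\cosh2a-\sinh2a$. Since $a>\hat a$, we have $r>0$. For small $\zeta>0$ put

$$R:=\zeta\,\mathbb E_a\big((y+\zeta)e^{-2ay}\big)=\zeta r+\mathcal O(\zeta^2).$$

We define a pattern with $\mathcal I=\{0,1\}$, $\mathcal M=\{-1,1\}$, $a_0=0$, $a_1=a$ and $q:=U\nu/Z$, where $Z=1+\mathcal O(\zeta)$ is the normalizing constant:

| $(i,m)$ | $\nu(i,m)$ | $U(i,m,y)$ | $G_{im}$ |
|---|---|---|---|
| $(1,-1)$ | $\zeta$ | $e^{-2ay}$ | $-\zeta$ |
| $(1,1)$ | $1/2-\zeta$ | $1$ | $a+R/(1/2-\zeta)$ |
| $(0,m)$ | $1/4$ | $1+2vmy$ | $vm$ |

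Here $v>0$ is given by $v^2:=2R(\zeta+G_{11})=2\zeta ar+\mathcal O(\zeta^2)$.

For small $\zeta$ all $G_{im}$ lie in $(-1,1)$, where the $L_{im}$ are strictly convex. In the three rows, $-ZL_{im}'(G_{im})/2$ equals $R$, $-R$ and $vm/4$. This gives the first part of (7). The second part reads $-\zeta R-RG_{11}+v^2/2=0$, which holds by the choice of $v$. Thus the pattern is balanced.

Since $Z\ln Z-Z+1\ge0$, we have

$$Z\,\mathrm{KL}(q\|\nu)\le\sum\nu\,(U\ln U-U+1)=\zeta\big(\omega_2(a)-2ar\big)+v^2+\mathcal O(v^4)=\zeta\,\omega_2(a)+\mathcal O(\zeta^2).$$

We apply Proposition 6 with $\varepsilon:=(1-\zeta)\zeta a<\zeta a=\varepsilon_0$. Since $\kappa_2(\varepsilon)=(1-\zeta)\zeta\,\omega_2(a)$, the claim follows for small $\zeta$. ■

In this example the kernel turns fluctuations of purely random labels into errors in a region with little noise. Not every kernel does this.

**Theorem 11** *Let $X\subset\mathbb R$ be compact and $k(x,x')=e^{-\sigma|x-x'|}$ with $\sigma>0$. Then Theorem 7 holds with $\lambda:=\kappa(\varepsilon)$ for every $P$.*

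**Proof** We take the Sobolev space $H^1(\mathbb R)$ with $\langle w,u\rangle=\frac1{2\sigma}\int(w'u'+\sigma^2wu)$ as feature space, and $\Phi(x):=k(x,.)$. Then $\langle w,\Phi(x)\rangle=w(x)$, so $k$ is universal.

Fix $a_0\in(0,1)$ and let $\tilde s$ denote $s$ clipped to $[-a_0,a_0]$. Put $F(s):=\operatorname{artanh}\tilde s$ and $B:=\theta(a_0)$. We apply Proposition 4 with $h(y,s,v):=(y-s)(F(s)-v)$ and $\phi_0:=y^*F(a)$.

Since $F$ is increasing and Lipschitz, $u:=F(w+b)-F(b)$ lies in $H^1(\mathbb R)$ and satisfies $\langle w,u\rangle\ge0$. This is the familiar contraction property of Dirichlet forms. Equation (10) in the direction $(u-w_0,F(b))$ gives

$$\frac1n\sum_{i=1}^n\big(1-y_if(x_i)\big)_+\,y_i\big(F(f(x_i))-\phi(x_i)\big)\ge-\frac{\|w_0\|}{\sqrt c}.$$

As $|\phi|\le B$, clipping $f$ does not decrease any summand. So $[f]$ satisfies the first condition in (6) for large $c$.

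For $s\in[-1,1]$ write $r:=F(s)$ and $r_0:=F(a)$. Replacing $s$ by $\tilde s$ and $\mathbb E_a$ by $\mathbb E_{\tilde a}$ shows

$$\mathbb E_ae^{h(y,s,r_0)}\le K\,\frac{\cosh r}{\cosh r_0}\,e^{-(r-r_0)\tanh r},\qquad K:=\frac{2e^{2B(1-a_0)}}{1+a_0}.$$

The logarithmic derivative of the right-hand side in $r$ is $(r_0-r)/\cosh^2r$. So the right-hand side is at most $K$, and at most $K(1-\omega(\tilde a))$ for $s\le0$. If $f$ has excess risk at least $\varepsilon$, the integral in (6) is therefore at most $K\big(1-\kappa(\varepsilon)+\sqrt{1-a_0^2}\big)$. This tends to $1-\kappa(\varepsilon)$ as $a_0\to1$. ■

## 5. The 1-norm soft margin classifier

The consistency results of Steinwart (2001) are the same for both soft margin classifiers. Their exponential rates, however, differ. For $0<a<1$ let

$$\omega_1(a):=1-\frac{\cosh(\theta(a)/3)}{\cosh\theta(a)} .$$

Then $\omega_1(a)<\omega(a)$, and $\omega_1(a)/\omega(a)\to8/9$ as $a\to0$.

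**Theorem 12** *Let $k$ be universal, $a_0\in(0,1)$ and $a\ge a_0$ almost everywhere. Then the conclusion of Theorem 7 holds for the 1-SMC with $\lambda:=\varepsilon\,\omega_1(a_0)/a_0$.*

**Proof** Let $t:=2\theta(a_0)/3$. We apply Proposition 4 with $h(y,s,v):=ty(s-v)$, $B:=1$ and $\phi_0:=y^*$. Compare the solution $f$ with $(w_0,0)$ in (2), and use $\ell_1(yf)\ge1-y[f]$ and $\ell_1(y\phi)=1-y\phi$. This shows that the mean of $h(y,[f],\phi)$ over $T$ is at least $-t\|w_0\|^2/c$. So the first condition in (6) holds for large $c$.

For $s\in[-1,1]$, (3) gives

$$\mathbb E_ae^{h(y,s,1)}=1-W(a,t(1-s))\le1-\frac a{a_0}\,W(a_0,t(1-s)).$$

The function $W(a_0,.)$ is nonnegative on $[0,2t]$ and at least $\omega_1(a_0)$ on $[t,2t]$. Hence the integral in (6) is at most $1-\lambda$ whenever the excess risk is at least $\varepsilon$. ■

For small $\varepsilon$ this rate cannot be improved.

**Theorem 13** *Let $k$, $X$ and $(c_n)$ be as in Theorem 10. Let $p\in(0,1/2)$, $a:=1-2p$, $0<\varepsilon<pa$ and $\delta>0$. Then there is a distribution with atomless marginal and constant noise level $p$ such that the 1-SMC satisfies*

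$$\limsup_{n\to\infty}\mathcal P_n(\varepsilon)^{1/n}\ge1-\varepsilon\,\omega_1(a)/a-\delta .$$

**Proof** Put $\theta:=\theta(a)$, $t:=2\theta/3$ and $r:=\sinh(\theta/3)/\cosh\theta$. Then $\mathbb E_a(ye^{-ty})=r$ and $\mathbb E_a(ye^{-2ty})=-r$. Choose $\mu\in(\varepsilon/a,p)$ and $\zeta\in(0,1)$. We use a pattern with a single $i$, which we suppress, and $\mathcal M=\{0,1,2\}$:

$$(\nu_0,\nu_1,\nu_2):=\Big(1-\mu,\ \frac{2\mu(1-\zeta)}3,\ \frac{\mu(1+2\zeta)}3\Big),\qquad(G_0,G_1,G_2):=(1,-\zeta,-1).$$

Let $q(m,y):=\nu(m,y)e^{-tmy}/Z$. The normalizing constant is $Z=1-\mu\,\omega_1(a)$. The subdifferentials of $ZL_m$ at $G_m$ are

$$[-\nu_0a,\ \nu_0p],\qquad\{-\nu_1r\},\qquad[-\nu_2(1-p)e^{-2t},\ \nu_2r].$$

The choice $Z(\rho_0,\rho_1,\rho_2):=\nu_1r\big(\frac{1-\zeta}2,-1,\frac{1+\zeta}2\big)$ satisfies (7). Since $0<Z\rho_0<\mu/3<\nu_0p$ and $0<Z\rho_2<\nu_2r$, these two subgradients are interior points. Hence $\Gamma_0$ and $\Gamma_2$ vanish only at $0$, and the pattern is balanced.

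Finally, $\varepsilon_0=\mu a>\varepsilon$ and $\mathrm{KL}(q\|\nu)=-\ln Z+2tr\mu\zeta/Z$. Proposition 6 gives the claim if $\zeta$ and $\mu-\varepsilon/a$ are small. ■

For small $\delta$ and admissible $(c_n)$, Corollary 9 shows that on this distribution the 1-SMC fails exponentially more often than the 2-SMC, along a sequence of sample sizes.

## 6. Conclusions

We have determined the exponential rate at which the 2-SMC fails for a large class of distributions. It includes all positive constant noise levels and all noise levels bounded below by $\hat p$. On this class every universal kernel gives the same rate, and no universally consistent classifier does better on any single distribution. Outside this class the kernel matters, and our general bound is sharp to first order in $\varepsilon$ in the worst case.

Several questions remain open. The distributions in Theorems 10 and 13 live on Cantor sets, and we do not know whether Gaussian RBF kernels can be suboptimal for marginals with a density. Our upper bounds allow deterministic labels, but Proposition 1 gives no matching lower bound on the set $\{p=0\}$. For the 1-SMC we have only treated noise levels bounded away from $1/2$. Finally, $c^*$ depends on the distribution, so letting $\varepsilon$ tend to zero with $n$ would require quantitative approximation assumptions.
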